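# The zero entropy condition gives the exact optimum of the Gaussian multi-constraint integer knapsack problem at large capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack problem with $N$ kinds of items of equal utility, any number of copies of each, and $K\simeq\alpha N$ constraints. The loads are independent Gaussian variables and the common capacity is $b\ge N^8$. For every $\alpha>0$ we prove that, with probability tending to one, the optimal number of items is exactly the integer given by a zero entropy condition. The entropy depends only on the solution of the linear programming relaxation, through its dual prices, its reduced costs and the determinant of its basis. We also find the number of optimal packings up to a factor $1+o(1)$, and the limit of the integrality gap divided by $\sqrt N$. The proof does not construct an optimal packing, and it does not cover 0–1 variables.

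## 1. Introduction

Korutcheva, Opper and López [1] predicted the optimum of the random 0–1 knapsack problem with extensively many constraints. They asked where its replica symmetric entropy vanishes, as Krauth and Mézard [2] had done for the perceptron. Inoue [3] then relaxed the variables to a sphere and asked where the continuous volume falls to the volume of one discrete point. The two answers were close. This suggests that the optimum of an integer program might be read off from a volume attached to its relaxation. We show that in one natural ensemble this can be done with no error at all.

The problem is the integer version of the linear program in Eq. (6) of [3]:
$$
n_{\rm opt}=\max\Big\{\sum_{j=1}^N y_j\ \Big|\ \sum_{j=1}^N a_{kj}y_j\le b,\ k=1,\dots,K,\ \ y_j\in\{0,1,2,\dots\}\Big\}.\tag{1}
$$
As in [1, 3], the loads are $a_{kj}=\frac12+\sigma G_{kj}$ with independent standard Gaussian $G_{kj}$. A version with boundedly many copies of each item was treated by replicas in [4].

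Let $n_{\rm LP}$ be the optimum over real $y_j\ge0$. With probability tending to one it is finite and attained at a unique nondegenerate vertex. Let $I$ be the set of basic items and $T$ the set of tight constraints, with $|I|=|T|=m$. Write $A_{TI}$ for the basis matrix, $\pi_k>0$ ($k\in T$) for the dual prices, and $\bar c_j=\sum_k\pi_ka_{kj}-1>0$ ($j\notin I$) for the reduced costs.

Fix the total number of items at $n_{\rm LP}-\Delta$, and fix the numbers $z=(z_j)_{j\notin I}$ of nonbasic items. The constraints in $T$ then confine the basic variables to a simplex. The total volume of these simplices, in units of the lattice cell, is
$$
V(\Delta)=\frac{1}{(m-1)!\,|\det A_{TI}|\prod_k\pi_k}\sum_{z\in\mathbb Z_{\ge0}^{N-m}}(\Delta-\bar c\cdot z)_+^{m-1}.\tag{2}
$$
The corresponding entropy is
$$
S(\Delta)=\min_{\beta>0}\Big\{\beta\Delta-\sum_{k\in T}\log(\beta\pi_k)-\sum_{j\notin I}\log(1-e^{-\beta\bar c_j})\Big\}-\log|\det A_{TI}|.\tag{3}
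$$
It increases from $-\infty$ to $+\infty$. Let $\Delta_0$ be its zero.

To state the limit of the gap, let $\varphi$ be the standard Gaussian density and $H(t)=\int_t^\infty\varphi$. Let $X_t$ be the excess over $t$ of a standard Gaussian conditioned to exceed $t$. Define $\theta,\theta'$ by
$$
H(\theta)=\alpha H(\theta'),\qquad \mathbb EX_\theta^2\;\mathbb EX_{\theta'}^2=1.\tag{4}
$$
For $\varepsilon>0$ put
$$
s_0(\varepsilon)=\frac{\varepsilon}{e^\varepsilon-1}-\log(1-e^{-\varepsilon}),\qquad \mathcal N_\gamma(\varepsilon)=\frac{\varphi(\theta-\varepsilon/\gamma)}{\gamma H(\theta)},
$$
and define $\gamma$ and $g(\alpha)$ by
$$
\log\gamma=\tfrac32+\tfrac12\log\mathbb EX_{\theta'}^2-\mathbb E\log X_{\theta'}+\int_0^\infty s_0\,\mathcal N_\gamma\,d\varepsilon,\tag{5}
$$
$$
g(\alpha)=\frac{2\sqrt{H(\theta)\,\mathbb EX_{\theta'}^2}}{\gamma\,\mathbb EX_{\theta'}}\Big(1+\int_0^\infty\frac{\varepsilon\,\mathcal N_\gamma(\varepsilon)}{e^\varepsilon-1}\,d\varepsilon\Big).\tag{6}
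$$
We shall see that (4) and (5) have unique solutions.

**Theorem.** *Fix $\alpha,\sigma>0$. Let $N\to\infty$ with $K/N\to\alpha$ and $b=b_N\ge N^8$.*

*(i) With probability tending to one,*
$$n_{\rm opt}=\lfloor n_{\rm LP}-\Delta_0\rfloor .$$

*(ii) The number of optimal packings, divided by $V(n_{\rm LP}-n_{\rm opt})$, tends to $1$ in probability.*

*(iii) $(n_{\rm LP}-n_{\rm opt})/\sqrt N\to\sigma g(\alpha)$ in probability.*

Thus the gap diverges, and yet the optimal value follows from one linear program, one determinant and one scalar equation. For $\alpha=1$ we have $\theta=\theta'=0$, and numerical evaluation gives $\gamma\approx10.77$ and $g(1)\approx0.184$.

For random 0–1 programs, Lueker [5] and Dyer and Frieze [6] bounded the integrality gap when $K$ is fixed. Borst *et al* [7, 8] obtained bounds polynomial in $K$, for $K$ up to a small power of $N$. For general integers, Gomory [9] showed that at large capacity only the corner at the optimal vertex matters. Aliev, Henk and Oertel [10] estimated typical gaps for one constraint by the geometry of numbers. With many constraints, Chandrasekaran and Vempala [11] located the integer feasibility of random polytopes up to a constant factor, and Altschuler, Ascoli and Perkins [12] studied satisfiability and freezing in a random integer feasibility model. For the Ising perceptron, the prediction of [2] is proved at zero margin [13], and there is a variational formula for the free energy [14]. We know of no earlier result that gives the exact optimal value of an individual sample with $K\propto N$ from its relaxation.

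Several ingredients are borrowed. Equation (3) is a maximum entropy formula of the type of Barvinok and Hartigan [15]. Conditioning on the optimal basis follows [6]. The relaxation is a random matrix game, which Berg and Engel [16] solved by replicas. The variance of a lattice point count under a random shift goes back to Kendall [17]. The suppression of nearby solutions by hard walls is the freezing mechanism of the binary perceptron [2, 18].

For Haar-distributed lattices, volume predicts the number of lattice points by the mean value formulae of Rogers [19]. Our lattice is very different. It has a basis of vectors of length $O(\sqrt N)$, whereas a ball with the volume of one cell has radius of order $N$. Solutions could therefore come in large clusters, and the volume would then overestimate the chance of finding one. The main task is to exclude this at every distance and for every $\alpha$.

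Section 2 describes the relaxation, section 3 gives three estimates, and section 4 proves the theorem. We write "whp" for "with probability tending to one". The constants $c,C>0$ may depend on $\alpha$ and $\sigma$. For a vector $x$, $|x|$ is its Euclidean norm, $\hat x=x/|x|$, and $P_x$ is the orthogonal projection onto $x^\perp$. We write $\mathbf 1$ for the all-ones vector and $\Pi=P_{\mathbf 1}$.

## 2. Linear programming theory

Let $v=\min_x\max_k(Gx)_k$, the minimum being over probability vectors. Almost surely this game has unique optimal strategies $x,u$. Their supports $I,T$ have the same size $m$, and complementary slackness is strict [20]. With $B=G_{TI}$, they are characterized by
$$
Bx=v\mathbf 1,\quad B^{\sf T}u=v\mathbf 1,\quad (Gx)_k<v\ \ (k\notin T),\quad r_j:=(G^{\sf T}u)_j-v>0\ \ (j\notin I).
$$
The case $m=1$ has probability $K!N!/(K+N-1)!\to0$ and is ignored. If $\omega=\frac12+\sigma v>0$, then
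$$
n_{\rm LP}=b/\omega,\qquad \pi=u/\omega,\qquad \bar c=\sigma r/\omega,\qquad |\det A_{TI}|=\omega\sigma^{m-1}m|\det B_0|.\tag{7}
$$
Here $B_0=\Pi B\Pi$ is regarded as a map of $\mathbf 1^\perp$.

### 2.1 The conditional law

Write $B=B_0+p\mathbf 1^{\sf T}+\mathbf 1p'^{\sf T}+p_0\mathbf 1\mathbf 1^{\sf T}$ with $p,p'\in\mathbf 1^\perp$. The equalities above say that $p=-B_0x$, $p'=-B_0^{\sf T}u$ and $p_0=v-p'\cdot x$. Hence $dB=m^m(\det B_0)^2\,dB_0\,dx\,du\,dv$.

Regard $W=B-v\mathbf 1\mathbf 1^{\sf T}$ as a map from $x^\perp$ to $u^\perp$. Then $B_0=\Pi W\Pi$. Orthogonal projection between $x^\perp$ and $\mathbf 1^\perp$ has one singular value $1/(\sqrt m|x|)$, and the others equal $1$. Therefore
$$
|\det B_0|=\frac{|\det W|}{m|x||u|},\qquad dB=\frac{(\det W)^2}{m(|x||u|)^{m+1}}\,dW\,dx\,du\,dv.\tag{8}
$$
Put $\theta_N=-v/|u|$ and $\theta_N'=v/|x|$, and define $\kappa>0$ by $\kappa-\kappa^{-1}=v/(\sqrt m|x||u|)$. Splitting $B$ along $\hat x$ and $\hat u$ gives
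$$
\|B\|_F^2=m\big[\theta_N^2+\theta_N'^2-(\kappa-\kappa^{-1})^2\big]+\|P_uBP_x\|_F^2,\tag{9}
$$
where $P_uBP_x=W+v(P_u\mathbf 1)(P_x\mathbf 1)^{\sf T}$.

Given $(I,T,x,u,v)$, the following objects are thus independent.

- The columns $G_{Tj}$, $j\notin I$, are standard Gaussian vectors conditioned on $u\cdot G_{Tj}>v$.
- The rows $G_{kI}$, $k\notin T$, are standard Gaussian vectors conditioned on $G_{kI}\cdot x<v$.
- The matrix $P_uBP_x$ has the standard Gaussian law weighted by $(\det W)^2$.

Let $\mathcal F=(I,T,x,u,v,r)$. Let $\mathbb P_0$ be the conditional law given $\mathcal F$ with the weight $(\det W)^2$ removed. Under $\mathbb P_0$, the matrix $P_uBP_x$ and the vectors $P_uG_{Tj}$ are independent standard Gaussians.

Under $\mathbb P_0$ the mean of $W$ has rank at most one and norm $\mu_0\le m|v|$. By Gram–Schmidt, $(\det W)^2$ is a product of independent variables $\chi_1^2,\dots,\chi^2_{m-2}$ and a noncentral $\chi^2_{m-1}$. Hence
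$$
\mathbb E_0(\det W)^2=(m-2)!\,(m-1+\mu_0^2),\qquad \mathbb E_0(\det W)^4\le m^2\big(\mathbb E_0(\det W)^2\big)^2.\tag{10}
$$
By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$
\mathbb P(\mathcal E\mid\mathcal F)\le m\,\mathbb P_0(\mathcal E)^{1/2}.\tag{11}
$$

### 2.2 The typical vertex

Let $\bar u$ be the geometric mean of $(u_k)_{k\in T}$.

**Lemma 1.** *Equation (4) has a unique solution, and the following hold whp.*

*(a) We have $m/N=H(\theta)+o(1)$, $|x|\asymp N^{-1/2}$, $v=O(N^{-1/2})$ and $\max_jx_j\le C\log N/N$. Moreover*
$$
\sqrt m|u|=\frac{(\mathbb EX_{\theta'}^2)^{1/2}}{\mathbb EX_{\theta'}}+o(1),\qquad \frac{\sqrt m\,\bar u}{|u|}=\frac{\exp\mathbb E\log X_{\theta'}}{(\mathbb EX_{\theta'}^2)^{1/2}}+o(1).
$$

*(b) Let $F(\varepsilon)$ be $s_0(\varepsilon)$, $\varepsilon/(e^\varepsilon-1)$, $e^{-\varepsilon}$ or $\varepsilon^2e^{-\varepsilon}$. Locally uniformly in $t>0$,*
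$$
\frac1m\sum_{j\notin I}F(tr_j/|u|)=\int_0^\infty F\,\mathcal N_t\,d\varepsilon+o(1).
$$

*(c) On their supports, $x_j,u_k\ge N^{-3}$. Off the supports, $r_j\ge N^{-2}$ and $v-(Gx)_k\ge N^{-2}$.*

*(d) $\|G\|\le C\sqrt N$, $\|B_0^{-1}\|\le CN$ and $|\det B_0|=N^{O(1)}(m/e)^{m/2}$.*

*Proof.* Define $h\in\mathbb R^N$ and $h'\in\mathbb R^K$ by
$$
\begin{aligned}
h_I&=\theta_N\mathbf 1+\kappa\sqrt m\,\hat x,& h_j&=-(G^{\sf T}\hat u)_j<\theta_N\quad(j\notin I),\\
h'_T&=\theta_N'\mathbf 1+\kappa^{-1}\sqrt m\,\hat u,& h'_k&=(G\hat x)_k<\theta'_N\quad(k\notin T).
\end{aligned}
$$
Expanding the squares gives
$$|h_I|^2+|h'_T|^2=m\big[\theta_N^2+\theta_N'^2-(\kappa-\kappa^{-1})^2+2\big].$$

We compare $(h,h')$ with a standard Gaussian vector, whose density we call $\varphi_{N+K}$. Restrict to $|v|\le N$, which holds whp. Then $|\theta_N|,|\theta_N'|,\kappa^{\pm1}\le N^{O(1)}$. Surface measure on the sphere is $d\hat x=m^{-1/2}|x|^{-m}dx$. By (8)–(10) and Stirling's formula, the joint density of $(I,T,\hat x,\hat u,v,h_{I^c},h'_{T^c})$ is at most
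$$
N^{O(1)}\,(\kappa\sqrt m)^{m-1}(\kappa^{-1}\sqrt m)^{m-1}\,\varphi_{N+K}(h,h').
$$
The two middle factors are the radial factors for polar coordinates about $\theta_N\mathbf 1$ and $\theta_N'\mathbf 1$.

Cut the range of $(\theta_N,\theta_N',\kappa)$ into $N^{O(1)}$ cells of side $N^{-C}$. In each cell, move $\theta_N$ and $\theta_N'$ to the upper ends of their ranges. Let the two radii vary freely over fixed intervals of length $N^{-C}$ next to their values at a point of the cell. For large $C$ this moves each coordinate by less than $1/N$ and changes the bound by a bounded factor. Averaging over the radii turns the surface measures into Lebesgue measure, and different pairs $(I,T)$ give disjoint regions. So for any Borel set $\mathcal B$,
$$
\mathbb P\big((h,h')\in\mathcal B\big)\le o(1)+N^{O(1)}\int_{\mathcal B+[-1/N,1/N]^{N+K}}\varphi_{N+K}.
$$
Now apply the Dvoretzky–Kiefer–Wolfowitz inequality and the Gaussian tail bound. Whp the empirical distribution functions of $h$ and $h'$ are within $N^{-1/3}$ of the Gaussian one, and all coordinates have modulus at most $\log N$.

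It follows that $m/N=H(\theta_N)+o(1)=\alpha H(\theta_N')+o(1)$. Since $\theta_N\theta_N'\le0$, we get $m\ge cN$, so both thresholds are bounded above. We also have
$$
\kappa^2m=\sum_j(h_j-\theta_N)_+^2,\qquad \kappa^{-2}m=\sum_k(h'_k-\theta'_N)_+^2.
$$
These identities bound $\kappa$ away from $0$ and $\infty$, and then bound both thresholds below. Every limit point of $(\theta_N,\theta_N')$ therefore solves (4).

The density of $X_t$ at $\xi>0$ is proportional to $e^{-t\xi-\xi^2/2}$, so $\mathbb EX_t^2$ is strictly decreasing in $t$. The first equation in (4) thus defines an increasing curve and the second a decreasing one. The solution is unique.

For (c), note that $r_j=|u|(\theta_N-h_j)$ and $|u|\ge K^{-1/2}$. The conditional law gives $\mathbb P(r_j<N^{-2})\le CN^{-3/2}$ when $\theta_N$ is bounded, and we take a union bound. The rows are treated in the same way.

Given $(I,T,u,v)$, the density of $x$ on the simplex depends only on $|x|$. It is given by (8)–(10), with the additional factor $(1-H(\theta_N'))^{K-m}$. When $\theta_N'$ is bounded, its logarithm has derivative $O(N)$ with respect to $\log|x|$. The contraction $x\mapsto(1-mN^{-3})x+N^{-3}\mathbf 1$ therefore changes both the density and the volume element by $1+O(1/N)$. Its image lies in $\{\min x_j\ge N^{-3}\}$, so this set has probability $1-o(1)$. The same argument applies to $u$.

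Parts (a) and (b) now follow from the estimate on the empirical distribution functions. By (c) the logarithmic singularities can be cut off at $N^{-O(1)}$. Every test function then has total variation $O(\log^2N)$ on the relevant range.

For (d), the bound on $\|G\|$ is standard. Choose bases in which the mean of $W$ has a single nonzero entry, and apply (10) to the cofactors. This gives $\mathbb E(\|W^{-1}\|_F^2\mid\mathcal F)\le2m$, so whp $\|B_0^{-1}\|\le m|x||u|\,\|W^{-1}\|\le CN$. Under the weighted law, (10) also shows that $(\det W)^2/\mathbb E_0(\det W)^2$ lies in $[N^{-1},N^3]$ except with probability $2/N$. ∎

From now on we assume the conclusions of Lemma 1.

## 3. Three relevant estimates

### 3.1 The volume

We measure the gap by the energy $E=\omega\Delta/\sigma$. For $z\in\mathbb Z_{\ge0}^{I^c}$ put
$$
e_z=E-r\cdot z,\qquad \mathcal T_z=\{\zeta\in\mathbb R^T:\ \zeta\ge0,\ u\cdot\zeta=e_z\}.
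$$
This is the simplex of slack vectors. Its $(m-1)$-dimensional volume is $|u|(e_z)_+^{m-1}/((m-1)!\prod u_k)$.

The lattice $\Lambda=\mathbb Z^I\cap\mathbf 1^\perp$ has covolume $\sqrt m$. The matrix $B$ maps it to a lattice in $u^\perp$ of covolume $\Gamma=m|u||\det B_0|$. By (7), the volume (2) is
$$
V=\Gamma^{-1}\sum_z\operatorname{vol}\mathcal T_z.\tag{12}
$$

It is convenient to use an entropy that depends only on $u$ and $r$:
$$
\tilde S(E)=\min_{\beta>0}\Big\{\beta E-\sum_k\log(\beta u_k)-\sum_j\log(1-e^{-\beta r_j})\Big\}-\frac m2\log\frac me .
$$
By (7) and Lemma 1(d),
$$
S(\Delta)=\tilde S(E)+O(\log N).\tag{13}
$$
Let $\beta=\tilde S'(E)$ be the minimizer. Put $\varepsilon_j=\beta r_j$ and $s=m^{-1}\sum_js_0(\varepsilon_j)$. Then
$$
\beta E=m+\sum_j\frac{\varepsilon_j}{e^{\varepsilon_j}-1},\qquad \frac{\tilde S(E)}m=\frac32+s-\log(\beta\bar u\sqrt m).\tag{14}
$$

Let $\tilde E$ be the zero of $\tilde S$. Call $E$ *admissible* if $|E-\tilde E|\le1/\sigma$. Give the $z_j$ independent geometric laws with weights $e^{-\varepsilon_jz_j}$. Let $\mathcal Z$ be the set of $z$ for which each of
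$$
\sum_j\varepsilon_jz_j,\qquad \#\{j:z_j>0\},\qquad \sum_{j:z_j>0}\varepsilon_j^2
$$
is within $N^{0.6}$ of its mean.

**Lemma 2.** *Equation (5) has a unique solution $\gamma$, and $2\tilde E/\sqrt N=g(\alpha)+o(1)$. Uniformly over admissible $E$, we have $\beta|u|=\gamma+o(1)$ and*
$$
\beta\bar u\sqrt m=e^{3/2+s}\big(1+O(N^{-1/2})\big),\qquad V=N^{O(1)}e^{\tilde S(E)},\qquad |\mathcal Z|\le e^{ms+N^{0.6}}.\tag{15}
$$
*The terms with $z\notin\mathcal Z$ contribute $o(V)$ to (12).*

*Proof.* Fix $t=\beta|u|$. By (14) and Lemma 1, $\tilde S/m$ converges to the right side of (5) minus the left side, with $t$ in place of $\gamma$. Since
$$\int s_0\,\mathcal N_t\,d\varepsilon=\frac1{H(\theta)}\int_0^\infty s_0(t\xi)\varphi(\theta-\xi)\,d\xi,$$
this limit decreases strictly in $t$ from $+\infty$ to $-\infty$. Likewise $2E/\sqrt N$ converges to (6) with $t$ in place of $\gamma$, which is also strictly decreasing. This proves the limits. Since $\tilde S'=\beta\asymp\sqrt N$, admissible $E$ have $\tilde S(E)=O(\sqrt N)$. The first relation in (15) then follows from (14).

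Let $f$ be the density of $Y+r\cdot z$, where $z$ is geometric as above and $Y$ is an independent gamma variable of shape $m$ and rate $\beta$. Substitution in (12) gives
$$
V=e^{\tilde S(E)}f(E)\,\frac{(m/e)^{m/2}}{m|\det B_0|}.
$$
By (14), $E$ is the mean of $Y+r\cdot z$. The density of $Y$ is at most $C\beta/\sqrt m\le C$, and it is at least $c$ within $2\sqrt N/\beta$ of its mean. Each of the three sums defining $\mathcal Z$ has variance $O(N)$, and the first has variance at most $N$. Chebyshev's inequality gives $c\le f(E)\le C$. It also shows that $z\notin\mathcal Z$ contributes $o(1)$ to $f(E)$. Finally, each $z\in\mathcal Z$ has probability at least $e^{-ms-N^{0.6}}$. ∎

### 3.2 Close pairs

Fix an admissible $E$. For $D\in\mathbb Z^N$ with $\sum_jD_j=0$, define
$$
Q(D)=|P_xD_I|^2+|D_{I^c}|^2 .
$$
Summing the coordinates of $D_I=P_xD_I+(\hat x\cdot D_I)\hat x$ gives $|\hat x\cdot D_I|\le|x|\sqrt{NQ(D)}$. Hence
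$$
Q(D)\ge c|D|^2.\tag{16}
$$
For $z\in\mathcal Z$, let $\mathcal D_z$ be the set of such $D$ with $z+D_{I^c}\in\mathcal Z$. With $\xi$ a standard Gaussian vector on $u^\perp$, put
$$
O_z(Q)=\frac{\mathbb E\operatorname{vol}\big(\mathcal T_z\cap(\mathcal T_z+\sqrt Q\,\xi)\big)}{\operatorname{vol}\mathcal T_z}.
$$
The next lemma is the estimate that excludes clusters.

**Lemma 3.** *Uniformly over admissible $E$ and $z\in\mathcal Z$,*
$$
\sum_{D\in\mathcal D_z:\ 0<Q(D)\le N^{1.3}}O_z(Q(D))\le e^{-c\sqrt N}.
$$

*Proof. Step 1: counting basic differences.* Let $\vartheta(\lambda)=\sum_{i\in\mathbb Z}e^{-\lambda i^2}$. For all $\lambda>0$,
$$
\lambda\log\vartheta(\lambda)\le0.6,\qquad \lambda(\vartheta(\lambda)-1)\le0.81,\qquad \vartheta(\lambda)\le\sqrt{\pi/\lambda}\;e^{\lambda/12}.\tag{17}
$$
For $\lambda\le2$, Poisson summation gives $\vartheta(\lambda)=\sqrt{\pi/\lambda}\,\vartheta(\pi^2/\lambda)\le1.015\sqrt{\pi/\lambda}$. Maximizing over $\lambda$ bounds the first two expressions by $1.015^2\pi/(2e)$ and $1.015^2\pi/4$. For $\lambda\ge2$, both are at most $2(\vartheta(2)-1)<0.55$. The third bound is Jensen's inequality on each interval $[i-\frac12,i+\frac12]$.

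A shifted theta sum is at most the centred one. So any ball of squared radius $\delta m$ contains at most $e^{\lambda\delta m}\vartheta(\lambda)^m$ points of $\mathbb Z^I$. Optimizing over $\lambda$ with (17), this number is at most
$$
\min\Big\{e^{m\sqrt{2.4\,\delta}},\ \big(2\pi e(\delta+\tfrac1{12})\big)^{m/2}\Big\}.\tag{18}
$$

*Step 2: counting nonbasic differences.* Put $J=s(\frac{16}3+s)$. We claim that for large $N$ and all $w\ge0$,
$$
\#\{z'\in\mathcal Z:\ |z'-z|^2\le wm\}\le e^{m\sqrt{Jw}}.\tag{19}
$$
Let $\nu=\int e^{-\varepsilon}\mathcal N_\gamma$ and $\nu_2=\int\varepsilon^2e^{-\varepsilon}\mathcal N_\gamma$. Split $z'-z$ into its positive part $d^+$ and negative part $d^-$. The vector $d^-$ lives on the support of $z$, which has size $(\nu+o(1))m$. The vector $d^+$ lives on the support of $z'$, so Cauchy–Schwarz gives $\sum_j\varepsilon_jd_j^+\le m\sqrt{(\nu_2+o(1))w}$.

Give each pair $(d^+,d^-)$ the weight $\exp(-\sum_j\varepsilon_jd_j^+-\lambda|d^+|^2-\lambda|d^-|^2)$. Summing coordinate by coordinate, the total weight is at most $\exp\{(\nu+o(1))m(\vartheta(\lambda)-1)\}$. Use (17) and optimize over $\lambda$. The logarithm of the count is then at most
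$$m\sqrt w\,\big(\sqrt{\nu_2}+1.8\sqrt\nu+o(1)\big).$$

The probability density $e^{-\varepsilon}\mathcal N_\gamma(\varepsilon)/\nu$ on $[0,\infty)$ is log-concave, so its hazard rate is increasing. Let $\mu$ be its mean. For such laws the second moment is at most $2\mu^2$ and the density at $0$ is at most $1/\mu$ [21]. Thus $\nu_2\le2\nu\mu^2$ and $\mathcal N_\gamma(0)\mu\le\nu$.

Since $\varphi(\theta)/H(\theta)\ge\theta$, the logarithmic derivative of this density is at most $-1+\theta/\gamma\le-1+\mathcal N_\gamma(0)$. Comparison with an exponential law gives $\mu(1-\mathcal N_\gamma(0))\le1$; this is trivial if $\mathcal N_\gamma(0)\ge1$. Hence $\mu\le1+\nu$.

Let $s_*=\int s_0\mathcal N_\gamma=s+o(1)$. Since $s_0(\varepsilon)\ge(1+\varepsilon)e^{-\varepsilon}$, we have $s_*\ge\nu(1+\mu)$. If $\mu\ge1$ then $2\nu\le s_*$, so in all cases $2\mu\le2+s_*$. By Cauchy–Schwarz,
$$
(\sqrt{\nu_2}+1.8\sqrt\nu)^2\le\nu(\sqrt2\mu+1.8)^2\le\nu(1+\mu)(2\mu+3.24)\le s_*(5.24+s_*).
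$$
As $5.24<16/3$, this proves (19).

*Step 3: the overlap of two simplices.* For $\zeta\in u^\perp$,
$$
\frac{\operatorname{vol}(\mathcal T_z\cap(\mathcal T_z+\zeta))}{\operatorname{vol}\mathcal T_z}=\Big(1-\frac1{2e_z}\sum_ku_k|\zeta_k|\Big)_+^{m-1}.
$$
For $p\in[1,2]$ we have $(1-t)_+\le p^{-1}e^{p-1-pt}$. Hence
$$
O_z(Q)\le(e^{p-1}/p)^m\,\mathbb E\,e^{-\sum_k\ell_k|\xi_k|},\qquad \ell_k=\frac{p(m-1)u_k\sqrt Q}{2e_z}.
$$
Let $L(\ell)=2e^{\ell^2/2}H(\ell)$, the Laplace transform of the modulus of a standard Gaussian. Add an independent Gaussian multiple of $\hat u$ to $\xi$ and use the triangle inequality. This bounds the last expectation by $\prod_kL(\ell_k)/L(\sum_k\ell_k\hat u_k)$. The denominator is at least $N^{-O(1)}$.

The function $t\mapsto L(e^t)$ is the tail of the difference of two independent variables with log-concave densities. They are the logarithm of an exponential variable and the logarithm of the modulus of a Gaussian. So $\log L(e^t)$ is concave, and we may replace every $\ell_k$ by the geometric mean. By (15) and $\beta e_z=m+O(N^{0.6})$, that mean is $\frac12p\rho(1+O(N^{-0.4}))$, where
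$$
\rho=e^{3/2+s}\sqrt{Q/m}.
$$
Since $0\le-\ell L'(\ell)/L(\ell)\le\min(\ell,1)$, we obtain
$$
\log O_z(Q)\le-m\psi_p(\rho)+O\big(N^{0.6}\min(\rho,1)+\log N\big),\tag{20}
$$
where $\psi_p(\rho)=1-p+\log p-\log L(p\rho/2)$.

Each $\psi_p$ is concave in $\rho$. Take $p=1$ on $[0,\frac23]$, $p=\frac32$ on $[\frac23,2]$ and $p=2$ on $[2,3]$. The Gaussian table gives the following upper bounds.

| $\ell$ | 1/3 | 1/2 | 3/2 | 2 | 3 |
|---|---|---|---|---|---|
| $L(\ell)\le$ | 0.7811 | 0.6993 | 0.4116 | 0.3363 | 0.2431 |

Checking the endpoints of the three intervals, we find
$$
\max_p\psi_p(\rho)\ge0.368\,\rho\qquad(0\le\rho\le3).\tag{21}
$$
For $\rho\ge3$, use the continued fraction bound $\varphi(\rho)/H(\rho)\ge\rho+\rho/(\rho^2+2)$. The square of its right side is $\rho^2+2-3(\rho^2+2)^{-1}-2(\rho^2+2)^{-2}$. Therefore
$$
e^{2\psi_2(\rho)}\ge2\pi e^{-2}(\rho^2+1.71)\qquad(\rho\ge3).\tag{22}
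$$

*Step 4: comparison.* Given $D$, round $\hat x\cdot D_I$ to a multiple $t$ of $1/N$. Round $|D_I-t\hat x|^2/m$ up to a multiple $\delta$ of $N^{-3}$, and put $w=|D_{I^c}|^2/m$. There are $N^{O(1)}$ classes $(t,\delta,w)$. In each class $Q(D)=m(\delta+w)+O(N^{-2})$, and $Q(D)\ge c$ by (16). So (20) holds with $\rho^2=e^{3+2s}(\delta+w)$, and $c/N\le\rho^2\le CN^{0.3}$.

Suppose $\rho\le3$. We have $2.4+J\le\frac83e^{2s}$. By (18) and (19), the logarithm of the size of the class, divided by $m$, is at most
$$
\sqrt{2.4\,\delta}+\sqrt{Jw}\le\sqrt{(2.4+J)(\delta+w)}\le\sqrt{8/3}\;e^{-3/2}\rho<0.365\,\rho .
$$
By (20) and (21), the class contributes at most $N^{O(1)}e^{-cN\rho}\le e^{-c\sqrt N}$.

Suppose $\rho>3$. Put $a=\min(s,\sqrt{Jw})$ and $a'=s-a$. We claim that
$$
(\delta+\tfrac1{12})e^{2a}\le(\delta+w)e^{2s}+\tfrac1{12}.\tag{23}
$$
This is trivial for $a=0$. Otherwise it is equivalent to
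$$
\tfrac1{12}(e^{2a}-1)\le(\delta+w)e^{2s}(1-e^{-2a'})+we^{2a}.\tag{24}
$$
Put $k=e^{2a}/(6(1+a))$. Since $1-e^{-2a}\le2a/(1+a)$, the left side of (24) is at most $ka$. Since $w\ge a^2/J$,
$$
we^{2a}\ge\frac{ka}{(1+a'/a)(1+a'/6)}.
$$

- If $a\ge0.6$, the denominator is at most $e^{2a'}$. The right side of (24) is then at least $we^{2s}\ge ka$.
- If $a<0.6$, then $k<0.35$, so $ka-we^{2a}\le\min(0.21,\,0.39a')$. Also $(\delta+w)e^{2s}>9e^{-3}>0.44$. The first term on the right of (24) is therefore at least $\min(0.27,\,0.55a')$.

This proves (23). By (15), (18), (19) and (23), the class has at most
$$
e^{N^{0.6}}\big[2\pi e^{-2}(\rho^2+e^3/12)\big]^{m/2}
$$
elements. Now $e^3/12<1.68<1.71$. By (20) and (22), the class contributes at most $\exp\{-cN/\rho^2+O(N^{0.6})\}\le e^{-cN^{0.7}}$. Summing over the classes proves the lemma. ∎

### 3.3 The variance

Fix an integer $n$ and an admissible $E$. For $\tau\in u^\perp$, let $Z(\tau)$ be the number of $y=(y_I,z)\in\mathbb Z^I\times\mathcal Z$ such that $\sum_jy_j=n$ and
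$$
\zeta:=(nv+E)\mathbf 1-G_Ty+\tau\ge0.\tag{25}
$$
Here $G_T$ consists of the rows of $G$ in $T$. The identity $u\cdot\zeta=e_z$ holds automatically, so (25) says that $\zeta\in\mathcal T_z$.

The function $Z$ is periodic under $B\Lambda$. For $\tau$ uniform modulo $B\Lambda$, its mean is $\mathcal V/\Gamma$, where $\mathcal V=\sum_{z\in\mathcal Z}\operatorname{vol}\mathcal T_z$. By Lemma 2 this mean is $(1-o(1))V$.

**Lemma 4.** *Let $n$ and $E$ be functions of $\mathcal F$ and of randomness independent of $G$. Suppose that $E$ is admissible and $\tilde S(E)\ge N^{1/5}$. Then whp $\operatorname{Var}_\tau Z=o(V^2)$.*

*Proof.* We work under $\mathbb P_0$, with $n$ and $E$ fixed. For each $z\in\mathcal Z$, fix an integer vector $y^z$ with nonbasic part $z$ and sum $n$. Let $\chi(\tau)$ be the number of $z\in\mathcal Z$ for which $y^z$ satisfies (25). Then $Z(\tau)=\sum_{d\in\Lambda}\chi(\tau-Bd)$.

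Put $F(d)=\int\chi(\tau)\chi(\tau-Bd)\,d\tau$ for $d\in\mathbf 1^\perp$. Unfolding the first two moments gives
$$
\Gamma\operatorname{Var}_\tau Z=\mathcal R[F],\qquad \mathcal R[F]:=\sum_{d\in\Lambda}F(d)-\frac1{\sqrt m}\int_{\mathbf 1^\perp}F .
$$
By Poisson summation, $\mathcal R[F]=m^{-1/2}\sum_{k\in\Lambda^*\setminus0}\hat F(k)$, where $\Lambda^*=2\pi\Pi\mathbb Z^I$. The function $F$ is continuous, compactly supported and positive definite. Hence $\mathcal R[Fe^{-t|d|^2}]\ge0$ for $t>0$, and Fatou's lemma gives
$$
\mathbb E_0\mathcal R[F]\le\liminf_{t\downarrow0}\mathcal R\big[e^{-t|d|^2}\,\mathbb E_0F\big].
$$

Let $\phi_z$ be the Fourier transform on $u^\perp$ of the indicator of $P_u(\mathcal T_z-(nv+E)\mathbf 1)$. With $D=(d,0)+y^{z'}-y^z$, Plancherel's theorem gives
$$
\mathbb E_0F(d)=\int_{u^\perp}\frac{d\xi}{(2\pi)^{m-1}}\sum_{z,z'\in\mathcal Z}\phi_z(\xi)\overline{\phi_{z'}(\xi)}\;\mathbb E_0e^{i\xi\cdot G_TD}.\tag{26}
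$$
By the description of $\mathbb P_0$ in section 2.1,
$$
\mathbb E_0e^{i\xi\cdot G_TD}=e^{-|\xi|^2Q(D)/2+ik_0\cdot D_I},\qquad k_0=\frac{v\,(\xi\cdot\mathbf 1)}{|x|^2}\,x .
$$
We split (26) at $|\xi|=N^{-0.1}$.

*Low frequencies.* Here $\|k_0\|_\infty\le C|\xi|\log N=o(1)$, by Lemma 1(a). Put $l^2=|\xi|^2+2t$. As a function of $d$, the quantity $e^{-t|d|^2}\mathbb E_0e^{i\xi\cdot G_TD}$ is a modulated Gaussian of modulus at most $1$. Its precision matrix has all eigenvalues equal to $l^2$, except one that lies in $[cl^2,l^2]$. Its Fourier transform at $k$ is therefore bounded by
$$C(2\pi/l^2)^{(m-1)/2}e^{-|k-\Pi k_0|^2/(2l^2)}.$$

Write $k=2\pi\Pi j$, where the coordinates of $j\in\mathbb Z^I$ have mean in $[-\frac12,\frac12]$. Then $|k|^2\ge\pi^2|j|^2$, and $|k\cdot\Pi k_0|\le4\pi\|k_0\|_\infty\|j\|_1=o(|j|^2)$. So $|k-\Pi k_0|^2\ge8|j|^2$. For small $t$, the exponentials summed over $k\ne0$ give at most $\vartheta(4/l^2)^m-1\le e^{-1/l^2}$.

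Now use $|\phi_z|\le\operatorname{vol}\mathcal T_z$ and integrate in polar coordinates. The area of the unit sphere of $u^\perp$, multiplied by $(2\pi)^{-(m-1)/2}$, is $N^{O(1)}(m/e)^{-m/2}$. The radial integrand is at most $l^{-1}e^{-1/l^2}$. The low frequencies thus contribute at most
$$
e^{-N^{0.2}/2}\,\mathcal V^2\,(m/e)^{-m/2}.
$$

*High frequencies.* For each $\xi$, the integrand of (26) is $\mathbb E_0[|\hat\chi(\xi)|^2e^{i\xi\cdot Bd}]$. Its integral over $d$ against $e^{-t|d|^2}$ is nonnegative. We may therefore drop the subtracted term in $\mathcal R$. In the lattice sum, use $2|\phi_z\phi_{z'}|\le|\phi_z|^2+|\phi_{z'}|^2$ and $Q(-D)=Q(D)$. The contribution is at most
$$
\sum_{z\in\mathcal Z}\int_{|\xi|>N^{-0.1}}\frac{|\phi_z(\xi)|^2\,d\xi}{(2\pi)^{m-1}}\sum_{D\in\mathcal D_z}e^{-|\xi|^2Q(D)/2}.
$$
By (16), the terms with $Q(D)>N^{1.3}$ in the inner sum add up to at most $e^{-N^{1.1}/4}\vartheta(cN^{-0.2})^N\le1$. Replace them by $1$ and extend the integral to all $\xi$. By Plancherel's theorem again, each remaining term integrates to $\operatorname{vol}\mathcal T_z\cdot O_z(Q(D))$. By Lemma 3, the high frequencies contribute at most $3\mathcal V$.

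We have shown that
$$
\mathbb E_0[\Gamma\operatorname{Var}_\tau Z]\le3\mathcal V+e^{-N^{0.2}/2}\mathcal V^2(m/e)^{-m/2}.
$$
By Markov's inequality and (11), whp $\Gamma\operatorname{Var}_\tau Z$ is at most $N^4$ times this bound. Since $\Gamma=N^{O(1)}(m/e)^{m/2}$, (15) gives
$$
\frac{\operatorname{Var}_\tau Z}{V^2}\le N^{O(1)}\big(e^{-\tilde S(E)}+e^{-N^{0.2}/2}\big)\to0.\qquad∎
$$

## 4. The optimal number of items

We now prove the theorem. It remains to produce the random shift $\tau$ and to restore the constraints that (25) omits. This is where the large capacity is used.

*A small perturbation.* Let $\eta\in\mathbb R^K$ be independent of $G$, with independent centred Gaussian entries of standard deviation $N^{-6}$. Put $G'=G+\eta\mathbf 1^{\sf T}$. The laws of $G$ and $G'$ differ in total variation by at most $\sqrt N\,\mathbb E|\eta|\to0$. It therefore suffices to prove the theorem for $G'$.

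Whp $|\eta|\le N^{-5}$. Put $x'=x-B_0^{-1}\Pi\eta_T$ and $v'=v+u\cdot\eta$. Then $G'_{TI}x'=v'\mathbf 1$ and $|x'-x|\le CN^{-4}$. By Lemma 1,
$$
x'_j\ge\tfrac12N^{-3}\quad(j\in I),\qquad (G'x')_k\le v'-\tfrac12N^{-2}\quad(k\notin T).\tag{27}
$$
Also $G'^{\sf T}u-v'\mathbf 1=G^{\sf T}u-v\mathbf 1$. So $G'$ has the same $I,T,u,r,B_0$ as $G$. It has the same $V$ and $\tilde S$ as functions of $E$, and the same $\tilde E$.

Put $\omega'=\frac12+\sigma v'=\frac12+o(1)$. A packing of $n$ items has energy
$$
E_n=(b-n\omega')/\sigma=(n_{\rm LP}-n)\,\omega'/\sigma .
$$
Its constraints in $T$ are exactly (25), with $E=E_n$ and $\tau=n\big((u\cdot\eta)\mathbf 1-\eta_T\big)$. If $E_n<0$, there is no such packing. Below we need only $0\le E_n\le C\sqrt N$. This leaves $O(\sqrt N)$ values of $n$, each at least $N^8$.

*The omitted constraints.* Suppose that $y$ has sum $n$, has $z\ge0$ and satisfies (25). From $u\cdot\zeta+r\cdot z=E_n$ and Lemma 1(c), we get $\|\zeta\|_1\le CN^{3.5}$ and $\|z\|_1\le CN^{2.5}$. The vector $y-nx'$ has sum zero and satisfies $G_T(y-nx')=E_n\mathbf 1-\zeta$. Lemma 1(d) then gives $|y-nx'|\le CN^{4.5}$.

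By (27), $y_j\ge\frac12N^5-CN^{4.5}>0$ for $j\in I$. For $k\notin T$,
$$(G'y)_k\le nv'-\tfrac12N^6+CN^5<nv'+E_n,$$
which is the $k$th constraint. So every such $y$ is feasible for (1).

*Uniformity of the shift.* Condition on $G$ and $u\cdot\eta$. Then $\tau$ is an isotropic Gaussian vector on $u^\perp$, with some mean and with standard deviation $nN^{-6}\ge N^2$. The lattice $B\Lambda$ has a fundamental cell of diameter at most $\|B\|\sqrt m\le CN$. Adding an independent uniform point of this cell makes $\tau$ uniform modulo $B\Lambda$, and changes its law by $O(1/N)$ in total variation. So for each $n$ we may take $\tau$ uniform, at a cost of $O(1/N)$ in probability.

*The zero entropy point.* Put $t_*=(b-\sigma\tilde E)/\omega'$ and $n_0=\lfloor t_*\rfloor$. Given $G$, $t_*$ is a function of the standard Gaussian variable $N^6\,\hat u\cdot\eta$. On $[-\log N,\log N]$ its derivative is constant up to a factor $1+o(1)$, and has modulus at least $cN^{3/2}$. Hence whp $t_*$ is at distance at least $N^{-1/4}$ from every integer.

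Both $E_{n_0}$ and $E_{n_0+1}$ are admissible, and $\tilde S'\asymp\sqrt N$ between them. Therefore
$$
\tilde S(E_{n_0})\ge cN^{1/4},\qquad \tilde S(E_{n_0+1})\le-cN^{1/4}.\tag{28}
$$
By (13), $n_{\rm LP}-\Delta_0=t_*+O(N^{-1/2}\log N)$. Thus $n_0=\lfloor n_{\rm LP}-\Delta_0\rfloor$ whp.

*Conclusion.* For uniform $\tau$, the expected number of packings of $n$ items is the volume (12) at $E=E_n$. This volume increases with $E$. By (15) and (28), it is at most $e^{-cN^{1/4}}$ for every $n>n_0$. A union bound over $O(\sqrt N)$ values of $n$ gives $n_{\rm opt}\le n_0$ whp.

The pair $(n_0,E_{n_0})$ depends only on $\mathcal F$ and $\eta$, so Lemma 4 applies to it. By Chebyshev's inequality, whp there are $(1+o(1))V>0$ packings of $n_0$ items with $z\in\mathcal Z$. By Lemma 2 and Markov's inequality, whp there are $o(V)$ with $z\notin\mathcal Z$. This proves (i) and (ii).

Finally, $n_{\rm LP}-n_0=\sigma\tilde E/\omega'+O(1)$, and Lemma 2 gives (iii). ∎

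## 5. Summary and Discussion

We have shown that the zero entropy condition gives the exact optimum of (1) with probability tending to one, for Gaussian loads, $K\propto N$ and $b\ge N^8$. The entropy changes by order $\sqrt N$ when one item is added. Our estimates are finer than this, which is why they determine an integer and not only a limit.

The criterion differs from that of [3] in one respect: only the basic variables are replaced by a volume, while the nonbasic ones are counted. The difference matters. Consider the real feasible $y$ with $\sum_jy_j\ge n_{\rm opt}$, and put $\Delta=n_{\rm LP}-n_{\rm opt}$. Their $N$-dimensional volume is at most
$$
\frac{\Delta^N}{N!\,|\det A_{TI}|\prod_k\pi_k\prod_j\bar c_j}\le e^{S(\Delta)}\prod_{j\notin I}\frac{1-e^{-\varepsilon_j}}{\varepsilon_j}.
$$
Here $S(\Delta)=O(\sqrt N)$, and a positive fraction of the $\varepsilon_j$ exceed $1$. So this set has exponentially small volume, although it contains many integer points.

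Several questions remain. We have not optimized the exponent $8$. The proof does not reach capacities of order $N$, and in particular it does not settle the 0–1 problem of [1]. It uses Gaussian loads in an essential way. It also gives no efficient method for finding a packing that attains the value it computes.

## References

[1] Korutcheva E, Opper M and López B, *J. Phys. A: Math. Gen.* **27** L645 (1994)

[2] Krauth W and Mézard M, *J. Phys. France* **50** 3057 (1989)

[3] Inoue J, Statistical mechanics of the multi-constraint continuous knapsack problem, *J. Phys. A: Math. Gen.* **30** 1047 (1997)

[4] Nakamura Y, Takahashi T and Kabashima Y, arXiv:2201.06807

[5] Lueker G S, in *Applied Probability–Computer Science: The Interface*, vol 1 (Birkhäuser 1982)

[6] Dyer M E and Frieze A M, *Math. Oper. Res.* **14** 162 (1989)

[7] Borst S, Dadush D, Huiberts S and Tiwari S, arXiv:2012.08346

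[8] Borst S, Dadush D and Mikulincer D, arXiv:2203.11863

[9] Gomory R E, *Proc. Natl Acad. Sci. USA* **53** 260 (1965)

[10] Aliev I, Henk M and Oertel T, arXiv:1611.03768

[11] Chandrasekaran K and Vempala S, arXiv:1111.4649

[12] Altschuler D J, Ascoli R and Perkins W, arXiv:2610.14085

[13] Ding J and Sun N, arXiv:1809.07742; Huang B, arXiv:2404.18902; Shmalo Y, arXiv:2607.11010

[14] OpenAI, The free energy of the Ising random perceptron, preprint, github.com/openai/math (2026)

[15] Barvinok A and Hartigan J A, *Adv. Appl. Math.* **45** 252 (2010)

[16] Berg J and Engel A, *Phys. Rev. Lett.* **81** 4999 (1998)

[17] Kendall D G, *Quart. J. Math.* **19** 1 (1948)

[18] Aubin B, Perkins W and Zdeborová L, *J. Phys. A: Math. Theor.* **52** 294003 (2019)

[19] Rogers C A, *Acta Math.* **94** 249 (1955)

[20] Bohnenblust H F, Karlin S and Shapley L S, in *Contributions to the Theory of Games*, vol 1 (Princeton University Press 1950)

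[21] Barlow R E and Proschan F, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston 1975)
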